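# Optimal Long-Term Forecasting of Chaotic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the law of a chaotic system can be forecast, at all future times simultaneously, from $n$ snapshot pairs sampled at equilibrium. The systems are $C^r$ expanding maps and volume-preserving Anosov maps of the $d$-torus, with $d\ge2$ and $r\ge 2d+14$, driven by noise of any small amplitude $\sigma\ge0$. Up to logarithms, the minimax error in maximum mean discrepancy is
$$\min\{n^{-1/2},\ \delta^{1-1/r}\},\qquad \delta=(\sigma+n^{-r/d})/\sqrt n,$$
while the error at any fixed horizon is at most $\delta$. Deterministic chaos can therefore be forecast for all time much more accurately than $n^{-1/2}$, but the infinite horizon has a polynomial price. A single learned map attains the rate. For deterministic area-preserving maps we also find how the minimax error builds up: it grows at exactly half the topological entropy, peaks at a time of order $\log n$, and then decays.

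## 1 INTRODUCTION

Individual trajectories of a chaotic system soon become unpredictable. Forecasts in meteorology and fluid dynamics therefore concern the distribution of the state. When the equations of motion are unknown, one would like to learn the whole future of this distribution from observed one-step transitions.

Koopman operator regression [2, 3] provides one route, and recent work covers stochastic systems observed along a trajectory [4]. Inzerilli, Kostic, Novelli, Lounici and Pontil [1] obtained forecasting bounds that are uniform in time. Their deflate-learn-inflate (DLI) method removes the eigenvalue $1$, learns the remaining operator, and adds back the empirical invariant measure.

Their framework is meant for both stochastic and deterministic systems. Their theorem, however, requires the deflated Koopman operator to have spectral radius less than one on $L^2$. For a measure-preserving map this operator is an isometry on mean-zero functions, so deterministic chaos is excluded. Moreover, a stable DLI forecast converges to an empirical measure, so its uniform error is at least of order $n^{-1/2}$.

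For deterministic systems, there are convergence results for Koopman approximations of expanding maps [5] and impossibility results for learning spectra [6]. Closer to our question, Park, Yang and Chandramoorthy [7] and Louw and Ortega [8] give conditions under which a $C^1$-accurate model has accurate long-term statistics. These works do not determine the best accuracy attainable from $n$ observations. To our knowledge, no minimax rate for uniform-in-time forecasting of chaotic maps has been published.

**Contributions.** (i) We find this rate, up to logarithms, for two standard classes of hyperbolic systems, uniformly as the noise tends to zero (Thm. 1). (ii) We attain it by simulating one learned map, which depends on neither the horizon nor the initial law. (iii) For deterministic area-preserving maps we find the minimax error at each horizon up to its peak (Thm. 2). A hump in the error curve was observed in [1] for a diffusion and attributed to non-normality of the kernel representation. For these chaotic maps, the minimax risk itself has a hump.

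We use the linear response theory of Ruelle [9] and the spectral stability theorem of Gouëzel and Liverani [10]. The integration by parts in Lem. 2 is a finite-time version of the equivariant divergence formula of Ni and Tong [11]. The quantity $\delta$ is the known rate for estimating an integral with regression control variates [12, 13, 14]. Undersmoothing for plug-in estimation [15] and lower bounds through moduli of continuity [16] are classical. The main new steps are a bound on the response in terms of entropy, and a construction that hides a resonant, volume-preserving perturbation from exact data.

**Paper Organization.** Sec. 2 states the problem and Sec. 3 describes the estimator. Sec. 4 gives the uniform rate, and Sec. 5 gives the error curve. The supplementary material proves the auxiliary results.

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_\nu(x)=e^{2\pi\mathrm i\nu\cdot x}$ and $\mu(h)=\int h\,d\mu$. Differences of points of $\mathbb T^d$ are represented by shortest vectors. We write $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$.

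Constants $c,C>0$ and $\theta\in(0,1)$ may depend on the class of maps, the initial law, the noise shape and the kernel. They do not depend on $n$, $t$, $\sigma$ or the particular map. We write $a\asymp b$ if $cb\le a\le Cb$. We write $a\lessapprox b$ if $a\le C(\log n)^Cb$ for all large $n$, and $a\approx b$ if also $b\lessapprox a$.

## 2 FORECASTING HYPERBOLIC SYSTEMS

**Background.** On $\mathbb T^d$, with $d\ge2$, consider
$$X_{t+1}=F(X_t)+\sigma\xi_t. \tag{1}$$
The $\xi_t$ are independent with density $\phi^2$, where $\phi$ is smooth, even and supported in the unit ball. The amplitude $\sigma\in[0,\sigma_0]$ may depend on $n$, and $\sigma_0\le 1/20$ is a sufficiently small constant. The noise law is known. So is the initial law $\mu_0$, which has a $C^\infty$ density $p_0$.

The unknown map $F$ belongs to a class $\mathcal F$ with the following properties.

**(SM)** *Smoothness.* For an integer $r\ge2d+14$, the maps in $\mathcal F$ are $C^r$, with uniformly bounded derivatives of orders $1,\dots,r$.

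**(UH)** *Uniform hyperbolicity.* The $C^1$ closure of $\mathcal F$ consists either of expanding maps (case E) or of volume-preserving Anosov diffeomorphisms (case A).

The lower bounds need one more assumption.

**(RI)** *Richness.* For some integer matrix $M$, the class contains all maps in a $C^r$ neighbourhood of $x\mapsto Mx$. In case A this refers to volume-preserving maps, and we also require $p_0\not\equiv1$.

Let $Ah(x)=\mathbb E\,h(F(x)+\sigma\xi)$ be the Koopman operator, and let $\mathcal L_F$ be its adjoint with respect to Lebesgue measure. The law $\mu_t^F$ of $X_t$ has density $p_t=\mathcal L_F^tp_0$. There is a unique invariant density $\pi_F$, and it equals $1$ in case A.

**Data and Risk.** As in [1], we observe $n$ independent pairs
$$x_i\sim\pi_F,\qquad y_i=F(x_i)+\sigma\xi_i,$$
and measure errors by the maximum mean discrepancy (MMD). We use a smooth translation-invariant kernel with Fourier coefficients $\hat k(\nu)>0$, such as the periodic Gaussian. Thus
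$$\|\mu\|_{\mathcal H^*}^2=\sum_{\nu\in\mathbb Z^d}\hat k(\nu)|\mu(e_\nu)|^2 .$$
The minimax risks at horizon $t$ and over all horizons are
$$\mathfrak R_n(t)=\inf_{\hat\mu_t}\sup_{F\in\mathcal F}\mathbb E\|\hat\mu_t-\mu_t^F\|_{\mathcal H^*},\qquad
\mathfrak R_n=\inf_{(\hat\mu_t)}\sup_{F\in\mathcal F}\mathbb E\sup_{t\ge1}\|\hat\mu_t-\mu_t^F\|_{\mathcal H^*}.$$
The infima run over all estimators.

**Linear Response of the Flow.** For a map $F$, a smooth observable $h$ and a vector field $Y$, define
$$\mathcal D_t(Y)=\sum_{s=0}^{t-1}\int p_s\;Y\cdot\nabla(A^{t-s}h)\,dx. \tag{2}$$
This is the derivative of the forecast with respect to the map, with a remainder that is uniform in time.

**Lemma 1.** *Assume (SM) and (UH). There is $\epsilon_0>0$ such that the following hold for $F\in\mathcal F$ and $G=F+V$ with $\|V\|_{C^6}\le\epsilon_0$.*

*(a) For $t'\ge t$, $\ \|\mu_t^G-\mu_{t'}^G\|_{\mathcal H^*}\le C\theta^t$.*

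*(b) For all $t$, $\ |\mu_t^G(h)-\mu_t^F(h)-\mathcal D_t(DF^{-1}V)|\le C\|h\|_{C^3}\|V\|_{C^6}^2$.*

*(c) We have $c\le\pi_F\le C$ and $\|\mathcal L_F^t1-\pi_F\|_\infty\le C\theta^t$. If $G\in\mathcal F$, then $\|\pi_G-\pi_F\|_\infty\le C\|V\|_{C^6}$.*

Here $DF^{-1}$ is the inverse of the Jacobian matrix. The gradients in (2) grow exponentially, but one derivative of $Y$ compensates for this growth.

**Lemma 2.** *Under the same assumptions, for every $C^1$ vector field $Y$,*
$$|\mathcal D_t(Y)|\le Ct\,\|h\|_{C^1}\min\big\{\|Y\|_{W^{1,1}},\ \sigma^{-1}\|Y\|_{L^1},\ C^t\|Y\|_{L^1}\big\}.$$

## 3 FIT-OVERFIT-SIMULATE METHOD

We may assume that $n$ is even. Set
$$\delta=\frac{\sigma+n^{-r/d}}{\sqrt n},\qquad K=\delta^{-1/r}.$$
The method has three steps:

- **(F)** Use half of the data to choose a pilot map (fit).
- **(O)** Add the residuals of the other half, at all frequencies up to $K$ (overfit).
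- **(S)** Run (1) with the resulting map (simulate).

**Fit.** Divide the torus into cubes of side $\ell\asymp\delta^{2/(2r+d)}\log n$. Fix a $C^0$-dense sequence in $\mathcal F$. Let $G$ be its first element whose residuals $y_i-G(x_i)$, $i\le n/2$, satisfy two conditions:

- each residual has length at most $2\sigma_0$;
- their average over each occupied cube has length at most $2\ell^r$.

If there is no such element, let $G$ be the first element of the sequence.

**Overfit.** Let $\eta\colon\mathbb R^d\to[0,1]$ be smooth and even, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $\Phi_K=\sum_\nu\eta(\nu/K)e_\nu$ and
$$\widehat F=G+\frac2n\sum_{i>n/2}\frac{y_i-G(x_i)}{\pi_G(x_i)}\,\Phi_K(\cdot-x_i). \tag{3}$$
When $\sigma=0$, the correction has about $n^{1+d/(2r)}$ Fourier modes, more than there are observations.

**Simulate.** The forecast is $\mu_t^{\widehat F}$. It is a probability measure at every time.

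The purpose of (3) is to make averages of the model error small, even against rapidly oscillating weights.

**Proposition 1.** *Assume (SM) and (UH). There is an event $\Omega$ of probability at least $1-Ce^{-c\log^2n}$ on which $\|\widehat F-F\|_{C^7}\lessapprox\sqrt\delta$. Moreover, every nonrandom linear functional $\Lambda$ with*
$$|\Lambda(V)|\le\|V\|_{L^2}+K^{-1}\|DV\|_{L^2}\qquad\text{for all }V\in C^1$$
*satisfies $\mathbb E\big[|\Lambda(\widehat F-F)|^2\mathbf 1_\Omega\big]\lessapprox\delta^2$.*

## 4 UNIFORM MINIMAX BOUNDS

**Theorem 1.** *Assume (SM) and (UH), and let $\varepsilon_n^\star=\min\{n^{-1/2},\delta^{1-1/r}\}$. The following hold uniformly in $\sigma\in[0,\sigma_0]$.*

*(i) The estimator (3) satisfies*
$$\sup_{F\in\mathcal F}\mathbb E\sup_{t\ge1}\|\mu_t^{\widehat F}-\mu_t^F\|_{\mathcal H^*}\lessapprox\varepsilon_n^\star .$$
*At each fixed horizon $t$, its expected error is $\lessapprox C^t\delta$.*

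*(ii) Under (RI), there is a horizon $t\le C\log n$ with $\mathfrak R_n(t)\gtrapprox\varepsilon_n^\star$. Hence $\mathfrak R_n\approx\varepsilon_n^\star$.*

The rate has three regimes.

| Noise amplitude | Minimax error over all horizons |
|---|---|
| $n^{-1/(2r-2)}\le\sigma\le\sigma_0$ | $n^{-1/2}$ |
| $n^{-r/d}\le\sigma\le n^{-1/(2r-2)}$ | $(\sigma/\sqrt n)^{1-1/r}$ |
| $0\le\sigma\le n^{-r/d}$ | $n^{-(r/d+1/2)(1-1/r)}$ |

In the first regime, reducing the noise makes $F$ easier to learn but makes its errors more influential, and the two effects cancel. Below this regime, forecasts that converge to the empirical invariant measure are suboptimal. The lower bound also holds in case A, where the invariant measure is known. There the whole difficulty lies in the approach to equilibrium.

*Proof of (i).* Let $L=\min\{K,1/\sigma\}$. We first check that $\delta L\asymp\varepsilon_n^\star$. If $\sigma\ge n^{-r/d}$, then $\delta/\sigma\asymp n^{-1/2}$. Otherwise $\delta K\le n^{-1/2}\le\delta/\sigma$.

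Choose $T\asymp\log n$ with $\theta^T\le\delta$. By Lem. 1(a), on $\Omega$ the supremum of the error over all $t$ exceeds its maximum over $t\le T$ by at most $C\delta$. For $t\le T$, Lem. 2 gives
$$|\mathcal D_t(DF^{-1}V)|\le CTL\|h\|_{C^1}\big(\|V\|_{L^2}+K^{-1}\|DV\|_{L^2}\big).$$
Lem. 1(b) and Prop. 1, with $h=e_\nu$, therefore yield
$$\mathbb E\big[|\mu_t^{\widehat F}(e_\nu)-\mu_t^F(e_\nu)|^2\mathbf 1_\Omega\big]\lessapprox(1+|\nu|)^6\delta^2L^2 .$$
Multiply by $\hat k(\nu)$ and sum over $\nu$ and $t\le T$. The complement of $\Omega$ is negligible, because the MMD between probability measures is bounded. The fixed-horizon claim follows in the same way from the third bound in Lem. 2. ∎

For the lower bound, we find a perturbation whose effect is amplified in proportion to its frequency. Call a vector field *planar* if it takes values in the span of two coordinate directions.

**Lemma 3 (Resonance).** *Assume (UH) and (RI), and take $F=M$. There are $L_0$ and $c_0\in(0,1]$ such that, for every $L\ge L_0$ with $\sigma L\le c_0$, one can find a time $t\le C\log L$, a real planar field $U$ and a real observable $h$ with*
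$$|U|\le1,\qquad \|U\|_{C^j}\le CL^j\quad(j\le r),\qquad|\mathcal D_t(U)|\ge cL .$$
*The observable is one of two fixed trigonometric polynomials. In case A, $\operatorname{div}U=0$. In case A with $d=2$ and $\sigma=0$, one may take any sufficiently large $t$ together with $L=\rho(M)^{t/2}$, where $\rho(M)$ is the spectral radius.*

The next result shows that no estimator can determine the amplitude of this perturbation. Set
$$m=r+d+2,\qquad \tau=(n\log^{2m+9}n)^{-1/d}.$$

**Proposition 2.** *Assume (SM), (UH) and (RI). Let $L,t,U,h$ be as in Lem. 3, with $t\le C_1\log n$ for a fixed $C_1$. If $\sigma<n^{-r/d}$, assume also that all smooth divergence-free $Y$ satisfy*
$$|\mathcal D_t(Y)|\le CL\log^2n\,\big(\|Y\|_{L^2}+\tau\|DY\|_{L^2}\big). \tag{4}$$
*Then $\mathfrak R_n(t)\gtrapprox L\min\{\delta,L^{-r}\}$.*

*Proof of Thm. 1(ii).* Take $L=c_0\min\{K,1/\sigma\}$. This exceeds $L_0$ when $\sigma_0$ is small and $n$ is large. If $\sigma<n^{-r/d}$, then $L\asymp n^{1/d+1/(2r)}$, so $L\tau\ge1$ and (4) follows from Lem. 2. Since $L^{-r}\ge\delta$, Prop. 2 gives $\mathfrak R_n(t)\gtrapprox\delta L\asymp\varepsilon_n^\star$. ∎

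## 5 ERROR CURVE OF AREA-PRESERVING MAPS

In this section $d=2$, $\sigma=0$, and we are in case A. We assume that all maps in $\mathcal F$ are homotopic to $M$, which may for instance be Arnold's cat map. They then share the topological entropy $\lambda=\log\rho(M)$. Here $\delta=n^{-(r+1)/2}$, and we put
$$t_\star=\frac{r+1}{r\lambda}\log n .$$

**Theorem 2.** *Assume (SM), (UH) and (RI).*

*(i) There is a constant $t_0$ such that, uniformly for $t_0\le t\le t_\star$,*
$$\mathfrak R_n(t)\approx n^{-(r+1)/2}\,e^{\lambda t/2}.$$
*In particular, $\mathfrak R_n(t_\star)\approx\mathfrak R_n$, with $t_\star$ rounded down.*

*(ii) For any fixed $C_1$ and $t_\star\le t\le C_1\log n$,*
$$e^{-(r-1)\lambda t/2}\lessapprox\mathfrak R_n(t)\le C\theta^t .$$
*If $r$ is odd and $\gamma>0$, one can take $\theta=e^{\gamma-(r-1)\lambda/2}$ whenever $\mathcal F$ lies in a sufficiently small $C^r$ neighbourhood of $M$.*

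Nearby trajectories of the linear map separate at rate $\lambda$. The optimal error of a distribution forecast grows at half that rate. The upper bound holds throughout the homotopy class, whatever the Lyapunov exponents are, because of the following inequality.

**Lemma 4.** *For $F\in\mathcal F$ and every divergence-free $C^1$ field $Y$,*
$$|\mathcal D_t(Y)|\le Ct^{3/2}e^{\lambda t/2}\|h\|_{C^1}\|Y\|_{L^2}.$$

*Proof of Thm. 2.* For the lower bounds, apply Prop. 2 with $L=e^{\lambda t/2}$. Lem. 4 verifies (4), so
$$\mathfrak R_n(t)\gtrapprox\min\{\delta e^{\lambda t/2},\ e^{-(r-1)\lambda t/2}\}.$$
The two expressions are equal at $t_\star$.

For the upper bound in (i), we restore conservation of area to first order. Define
$$\widetilde F=\widehat F-D\widehat F\;\nabla\Delta^{-1}\big(|\det D\widehat F|-1\big),$$
where $\Delta^{-1}$ annihilates constants. On $\Omega$, write $V=\widehat F-F$ and $Y=DF^{-1}V$. Since $\det DF=\pm1$, the Piola identity gives $\operatorname{div}Y=\operatorname{tr}(DF^{-1}DV)$. Hence
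$$|\det D\widehat F|-1=\operatorname{div}Y+\det(DF^{-1}DV).$$

The operator $\nabla\Delta^{-1}$ has an integrable convolution kernel, so it is bounded on each $C^j$. Let $\mathbb P=I-\nabla\Delta^{-1}\operatorname{div}$ be the $L^2$-orthogonal projection onto divergence-free fields. Then
$$\|\widetilde F-F\|_{C^6}\le C\|V\|_{C^7},\qquad\|DF^{-1}(\widetilde F-F)-\mathbb PY\|_{C^1}\le C\|V\|_{C^2}^2 .$$
By Lems. 1 and 2 and Prop. 1, for $t\le t_\star$,
$$|\mu_t^{\widetilde F}(h)-\mu_t^F(h)-\mathcal D_t(\mathbb PY)|\lessapprox\delta\|h\|_{C^3}.$$
Lem. 4 bounds the norm of $V\mapsto\mathcal D_t(\mathbb P\,DF^{-1}V)$ on $L^2$. Apply Prop. 1 to this functional and sum over $h=e_\nu$ as before. The risk of $\mu_t^{\widetilde F}$ is $\lessapprox\delta e^{\lambda t/2}$.

For the upper bound in (ii), use Lebesgue measure as the forecast. Lem. 1(a) gives error at most $C\theta^t$.

For odd $r$, consider the space $\mathcal B^{p,q}$ of App. A with $p=(r-1)/2$ and $q<p$ close to $p$. On it, $\mathcal L_M$ has essential spectral radius at most $e^{-q\lambda}$; the limiting exponent goes back to Kitaev [17]. If $u$ and $h$ are trigonometric polynomials, then $\langle\mathcal L_M^tu,h\rangle$ is eventually constant in $t$. So $\langle(z-\mathcal L_M)^{-1}u,h\rangle$ has poles only at $0$ and $1$. By density, $1$ is the only eigenvalue of modulus greater than $e^{-q\lambda}$. The stability theorem in App. A now gives the stated $\theta$ for all maps $C^r$-close to $M$. ∎

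## 6 CONCLUSIONS

Uniform-in-time forecasting does not require an $L^2$ spectral gap, and $n^{-1/2}$ is not its limit. For hyperbolic systems, the minimax error is the product of two factors. The first is the accuracy $\delta$ with which averages of the map can be learned. The second is the highest frequency that matters, $\min\{\delta^{-1/r},\sigma^{-1}\}$, which is limited by smoothness or by noise.

We have not optimized the logarithms, the smoothness threshold or the cost of computing the pilot. Our lower bounds use a neighbourhood of a linear map, and we do not prove that every nonlinear map is locally as hard. Dissipative attractors and data from a single trajectory are not covered.

# Supplementary material

App. A states the results that we quote. App. B contains the remaining proofs.

## A Background

**Spectral stability.** Let $F_0$ be a transitive $C^k$ Anosov diffeomorphism. Suppose that $\theta_0<1$ bounds its contraction rates along stable directions and, backwards in time, along unstable directions. For an integer $p\ge1$ and a real $q>0$ with $p+q<k-1$, Gouëzel and Liverani construct a Banach space $\mathcal B^{p,q}$ of distributions of order at most $q$, in which smooth functions are dense. They prove the following [10, Thms. 2.3 and 2.6, Lem. 7.2].

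- The transfer operator of $F_0$ has essential spectral radius at most $\theta_0^{\min(p,q)}$. Apart from the simple eigenvalue $1$, its spectrum lies in the open unit disc.
- Let $\theta<1$ exceed both this bound and the moduli of the other eigenvalues. Then every average $\mathcal L$ of transfer operators of maps sufficiently $C^k$-close to $F_0$ satisfies $\|\mathcal L\|\le C$, and $\|\mathcal L^tu\|\le C\theta^t\|u\|$ whenever $\langle u,1\rangle=0$.

Volume-preserving Anosov maps of the torus are transitive, so this applies in case A. For a $C^6$ expanding map, the same uniform boundedness and decay hold on $C^1$, $C^2$ and $C^3$, for some $\theta<1$ [18, 19].

For $j=1,2,3$, set $\mathcal B_j=C^j$ in case E and $\mathcal B_j=\mathcal B^{j,4-j}$, with $k=6$, in case A. There are continuous inclusions $C^3\subset\mathcal B_3\subset\mathcal B_2\subset\mathcal B_1$, and
$$\|\partial_iu\|_{\mathcal B_{j-1}}\le C\|u\|_{\mathcal B_j},\qquad\|gu\|_{\mathcal B_j}\le C\|g\|_{C^4}\|u\|_{\mathcal B_j},\qquad|\langle u,h\rangle|\le C\|u\|_{\mathcal B_1}\|h\|_{C^3}. \tag{5}$$
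For case A, see [10, Eq. (2.2), Lem. 3.2, Prop. 4.1].

**Uniformity.** By (SM), the closure of $\mathcal F$ is compact in $C^6$, so finitely many such neighbourhoods cover it. We choose $\epsilon_0$ and $\sigma_0$ so that, for each $F\in\mathcal F$, one of these neighbourhoods contains all maps $F+V+v$ with $\|V\|_{C^6}\le\epsilon_0$ and constant $|v|\le\sigma_0$.

**Distortion.** Fix the noise and put $f_j=F+\sigma\xi_j$ and $f^j=f_{j-1}\circ\dots\circ f_0$. The image of Lebesgue measure under $f^j$ has density between $c$ and $C$. This is bounded distortion in case E and is trivial in case A. In particular, $p_s\le C$ and $c\le\pi_F\le C$.

**Cones.** In case A, take smooth subbundles $E$ and $H$ close to the unstable and stable bundles of the centre of the neighbourhood. In case E, take $E=\mathbb R^d$ and $H=\{0\}$. Fix $t$ and write $J_j=Df^j(x)$. Let $\Pi_0(x)$ be the projection onto $E(x)$ along $J_t^{-1}H(f^tx)$, and put $\Pi_j=J_j\Pi_0J_j^{-1}$.

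If the neighbourhoods are small enough, invariance of the stable and unstable cones [20] shows that $\Pi_0$ is well defined and $C^1$. It also gives, for $0\le i\le j\le t$,
$$\|J_iJ_j^{-1}\Pi_j\|\le C\theta^{j-i},\qquad\|J_jJ_i^{-1}(I-\Pi_i)\|\le C\theta^{j-i}. \tag{6}$$

## B Proofs of Main Results

### B.1 Proof of Lemma 1

The function $\mathcal L_Gp_0-p_0$ has integral zero, so $\|\mathcal L_G^{t+1}p_0-\mathcal L_G^tp_0\|_{\mathcal B_3}\le C\theta^t$. Summing over $t$ proves (a) and shows that $\sup_t\|\mathcal L_G^tp_0\|_{\mathcal B_3}\le C$.

Let $Q=\mathcal L_G-\mathcal L_F$ and $Q_1u=-\sum_i\partial_i\mathcal L_F(V_iu)$. Taylor's formula, applied to a test function, gives
$$Qu=-\int_0^1\sum_i\partial_i\mathcal L_{F+zV}(V_iu)\,dz,$$
$$(Q-Q_1)u=\int_0^1(1-z)\sum_{i,j}\partial_i\partial_j\mathcal L_{F+zV}(V_iV_ju)\,dz .$$
Write $\epsilon=\|V\|_{C^6}$. By (5), $\|Q\|_{\mathcal B_j\to\mathcal B_{j-1}}\le C\epsilon$ for $j=2,3$, and $\|Q-Q_1\|_{\mathcal B_3\to\mathcal B_1}\le C\epsilon^2$. Both operators take values of integral zero. The identity
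$$(\mathcal L_G^t-\mathcal L_F^t)p_0=\sum_{s<t}\mathcal L_F^{t-1-s}Q\mathcal L_G^sp_0 \tag{7}$$
therefore gives $\|(\mathcal L_G^t-\mathcal L_F^t)p_0\|_{\mathcal B_2}\le C\epsilon$. Taking $p_0=1$ in these estimates proves (c) in case E. In case A, (c) is trivial.

Finally,
$$Q\mathcal L_G^sp_0=Q_1p_s+(Q-Q_1)p_s+Q(\mathcal L_G^s-\mathcal L_F^s)p_0 .$$
The last two terms have integral zero and $\mathcal B_1$ norm at most $C\epsilon^2$. Their total contribution to (7) is thus $O(\epsilon^2)$ in $\mathcal B_1$. For the first term, let $g=A^{t-1-s}h$. Then
$$\langle Q_1p_s,g\rangle=\int p_s\,V\cdot A(\nabla g)\,dx=\int p_s\,(DF^{-1}V)\cdot\nabla(Ag)\,dx .$$
Summing over $s$ gives $\mathcal D_t(DF^{-1}V)$ and proves (b). ∎

### B.2 Proof of Lemma 2

The chain rule gives $\|\nabla A^jh\|_\infty\le C^j\|h\|_{C^1}$. Integration by parts against the noise density gives $\|\nabla Ag\|_\infty\le C\sigma^{-1}\|g\|_\infty$. Since $p_s\le C$, the second and third bounds follow.

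For the first bound, fix the noise, use the notation of App. A, and write $x_j=f^j(x)$. For a vector field $Y$, put $Y^{[j]}(x)=\Pi_0J_j^{-1}Y(x_j)$. By the product rule,
$$\operatorname{div}Y^{[j]}(x)=\operatorname{tr}\big(\Pi_jDY(x_j)\big)+\omega_j\big(Y(x_j)\big), \tag{8}$$
where $\omega_j$ is a linear form that depends on $x$ but not on $Y$. We claim that $\|\omega_j\|\le C$ for $0\le j\le t$.

Fix $x$. We have $Y^{[j+1]}=(DF^{-1}\,Y\circ f_j)^{[j]}$. Apply (8) to both sides, with $Y$ the constant field $DF(x_j)v$. Since $\|\Pi_j\|\le C$, we get
$$|\omega_{j+1}(DF(x_j)v)-\omega_j(v)|\le C|v|. \tag{9}$$
There are also two boundary estimates.

- If $v\in E(x)$, extend it to a section $Y$ of $E$ with $\|Y\|_{C^1}\le C|v|$. Then $Y^{[0]}=Y$, so (8) gives $|\omega_0(v)|\le C|v|$.
- If $v\in H(x_t)$, extend it in the same way to a section of $H$. Then $Y^{[t]}=0$, so $|\omega_t(v)|\le C|v|$.

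For $v$ in the range of $\Pi_s$, iterate (9) backwards to time $0$. For $v$ in its kernel, iterate forwards to time $t$. By (6), the errors form a geometric series in both cases. This proves the claim.

The $s$-th term of (2) is the expectation, over the noise, of
$$\int p_0\;\big(J_s^{-1}Y(x_s)\big)\cdot\nabla(h\circ f^t)\,dx .$$
Split the vector with $\Pi_0$ and integrate the first part by parts. The integral becomes
$$-\int h(x_t)\operatorname{div}(p_0Y^{[s]})\,dx+\int p_0\,\nabla h(x_t)\cdot J_tJ_s^{-1}(I-\Pi_s)Y(x_s)\,dx .$$
By (6), (8) and the claim, its modulus is at most $C\|h\|_{C^1}\int(|Y|+|DY|)(x_s)\,dx$. The distortion bound completes the proof. ∎

### B.3 Proof of Proposition 1

**The pilot.** Since $\delta\ge n^{-(2r+d)/(2d)}$ and $n\delta^2\ge\sigma^2$, we have
$$n\ell^d\ge c\log^2n,\qquad n\ell^{2r+d}\ge c\,\sigma^2\log^2n .$$
By the Chernoff and Hoeffding inequalities, the following holds with probability $1-Ce^{-c\log^2n}$. Every cube contains at least $cn\ell^d$ inputs from the first half of the data, and the average of $\sigma\xi_i$ over each cube has length at most $\ell^r$. We condition on a first half with these properties.

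Every map uniformly close enough to $F$ passes the two tests, so the selected map $G$ passes them. The distance between $F$ and $G$ is at most $3\sigma_0$ at the inputs, and hence less than $1/4$ everywhere for large $n$. Thus $V=F-G$ is a periodic vector field with $\|V\|_{C^r}\le C$.

By the intermediate value theorem, each component of $V$ has modulus at most $3\ell^r$ at some point of each cube. On a block of a sufficiently large fixed number of cubes, Markov's polynomial inequality bounds any polynomial of degree less than $r$ by twice its maximum at these points. Apply this to the Taylor polynomial of the component, as in [21], and then interpolate between $C^0$ and $C^r$. We obtain
$$\|V\|_\infty\le C\ell^r,\qquad\|V\|_{C^6}\le C\ell^{r-6}.$$
All residuals in (3) therefore have length at most $\sigma+C\ell^r\lessapprox\delta\sqrt n$.

**The bias.** Let $P$ denote convolution with $\Phi_K$. We use the standard bounds
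$$\|Pu\|_{C^j}\le CK^j\|u\|_\infty,\qquad \|u-Pu\|_{C^j}\le CK^{j-r}\|u\|_{C^r}.$$
Write $\widehat F-F=S+Z$, where $Z$ has conditional mean zero and
$$S=(PV-V)+P\big(V(\pi_F/\pi_G-1)\big).$$
By Lem. 1(c), for $j\le7$,
$$\|S\|_{C^j}\le CK^j(\delta+\ell^{2r-6})\lessapprox\delta K^j .$$
In particular, $|\Lambda(S)|\lessapprox\delta$.

**The fluctuation.** The field $Z$ has $O(K^d)$ nonzero Fourier coefficients. Each is an average of $n/2$ independent centred terms of size $\lessapprox\delta\sqrt n$. By Hoeffding's inequality, they are all $\lessapprox\delta$ with probability $1-Ce^{-c\log^2n}$. Let $\Omega$ be the intersection of this event with the event used for the pilot. On $\Omega$, since $r\ge2d+14$,
$$\|\widehat F-F\|_{C^7}\lessapprox\delta K^{d+7}\le\sqrt\delta .$$

The functional $\Lambda\circ P$ has norm at most $C$ on $L^2$. It is therefore integration against a trigonometric polynomial $g$ with $\|g\|_{L^2}\le C$. Now $\Lambda(Z)$ is the centred average of the variables
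$$g(x_i)\cdot(y_i-G(x_i))/\pi_G(x_i),\qquad i>n/2 .$$
Its conditional variance is $\lessapprox n^{-1}(\delta\sqrt n)^2\|g\|_{L^2}^2\le C\delta^2$. ∎

### B.4 Proof of Lemma 3

Let $N=M^\top$ and $\varphi(\nu)=\mathbb E\,e^{2\pi\mathrm i\nu\cdot\xi}$. The function $\varphi$ is real, with $|\varphi|\le1$ and $\varphi(\nu)\ge1-C|\nu|^2$. Moreover,
$$Ae_\nu=\varphi(\sigma\nu)\,e_{N\nu}.$$

Fix a nonzero $\beta\in\mathbb Z^d$. Its unstable component is nonzero, because nonzero integer vectors cannot tend to zero. Hence
$$|N^i\beta|\le C\theta^{j-i}|N^j\beta|\qquad(0\le i\le j). \tag{10}$$
Choose $u\ge1$ so that $\beta'=N^u\beta$ has length $\asymp L$.

In case E, set $\alpha=\alpha'=0$ and $s_0=0$. In case A, fix $\alpha\ne0$ with $\mu_0(e_\alpha)\ne0$. The analogue of (10) holds for $N^{-1}$ and $\alpha$, and we choose $s_0$ so that $\alpha'=N^{-s_0}\alpha$ has length $\asymp L$.

Put $t=u+s_0\le C\log L$ and $\kappa=\beta'-\alpha'$. For the last assertion of the lemma, take $s_0=\lfloor t/2\rfloor$ and $u=t-s_0$.

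We next choose a planar vector $v$ with $|v|\le1$ and $|v\cdot\beta'|\ge cL$. In case E, a coordinate vector suffices. In case A, the vectors $\beta'$ and $\alpha'$ lie within bounded distance of the unstable and stable subspaces, respectively. So $|\beta'\wedge\alpha'|\ge cL^2$ for large $L$, and after relabelling coordinates $|\beta_1'\alpha_2'-\beta_2'\alpha_1'|\ge cL^2$. We take
$$v=cL^{-1}(\kappa_2,-\kappa_1,0,\dots,0),$$
which is also orthogonal to $\kappa$.

With $h=e_\beta$, formula (2) becomes
$$\mathcal D_t(v\,e_{-\kappa})=2\pi\mathrm i\sum_{s<t}b_s\,(v\cdot N^{t-s}\beta)\,\mu_0(e_{\gamma_s}).$$
Here each $b_s$ is a product of values of $\varphi$, and
$$\gamma_s=N^t\beta-N^s\kappa=\alpha+(I-N^{s-s_0})(N^t\beta-\alpha).$$

For $s=s_0$ we have $\gamma_s=\alpha$. By (10), and for small $c_0$,
$$b_{s_0}=\prod_{j=0}^{u-1}\varphi(\sigma N^j\beta)\prod_{j=1}^{s_0}\varphi(\sigma N^{-j}\alpha)\ge1-C\sigma^2L^2\ge\tfrac12 .$$
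This term therefore has modulus at least $cL$.

Since $N$ has no eigenvalue of modulus one, $\sup_{j\ne0}\|(I-N^j)^{-1}\|<\infty$. For $s\ne s_0$ and large $L$, it follows that $|\gamma_s|\ge c|N^t\beta|$. Smoothness of $p_0$ then gives $|\mu_0(e_{\gamma_s})|\le C/|N^t\beta|$. By (10), these terms have sum $O(1)$.

Thus $|\mathcal D_t(ve_{-\kappa})|\ge cL$ for $L\ge L_0$. Taking real or imaginary parts of $ve_{-\kappa}$ and of $e_\beta$ gives $U$ and $h$. ∎

### B.5 Proof of Proposition 2

Without noise, the perturbation must be hidden by a second field that cancels it exactly at every observation. This field must be divergence-free, and it must remain small even though some observations are very close together. We measure its size by
$$\|\chi\|_\tau^2=\tau^{-2}\sum_\nu(1+\tau|\nu|)^{2m}|\hat\chi(\nu)|^2\asymp\sum_{j=0}^m\tau^{2j-2}\|D^j\chi\|_{L^2}^2 .$$

**Lemma 5.** *Let $z_1,\dots,z_n$ be independent and uniform on $\mathbb T^d$. With probability tending to one, the following holds. For all $g_1,\dots,g_n\in\mathbb R^2\times\{0\}$ with $|g_i|\le1$, there is a smooth real function $\chi$ such that*
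$$\nabla^\perp\chi(z_i)=g_i\quad(1\le i\le n),\qquad\|\chi\|_\tau\le\log^{-3}n .$$

*Proof.* With probability tending to one, two properties hold.

- Every ball of radius $2\tau$ contains at most $\log n$ points. Indeed, each such ball lies in one of $O(\tau^{-d})$ fixed balls of radius $3\tau$, and each of these is overfull with probability at most $(Cn\tau^d)^{\log n}$.
- The projections of the points to the first two coordinates are at least $n^{-2}$ apart. The failure probability is $O(n^2\cdot n^{-4})$.

Call this event $\mathcal E$. Fix $i$, use local coordinates $x=z_i+\tau u$, and put $w=u_1+\mathrm iu_2$. Let $w_j$ be the values of $w$ at the other points within distance $2\tau$ of $z_i$. Define
$$P_i(w)=\prod_j(1-w/w_j),\qquad\Theta_i=\prod_j\frac5{|w_j|}.$$
Then $|P_i|\le\Theta_i$ for $|w|\le3$. Let $Q_i$ be the primitive of $P_i$ that vanishes at $0$.

Some shell inside $1<|u|<2$, of width at least $c/\log n$, contains no points. Let $\vartheta_i$ be a smooth radial cutoff that falls from $1$ to $0$ strictly within this shell. Regard $g_i$ as a complex number and set
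$$\chi_i(x)=\tau\,\vartheta_i(u)\operatorname{Im}\big(\overline{g_i}\,Q_i(w)\big).$$
Where $\vartheta_i\equiv1$, the Cauchy–Riemann equations give $\nabla^\perp\chi_i=g_i\overline{P_i(w)}$. Hence $\nabla^\perp\chi_i$ equals $g_i$ at $z_i$ and vanishes at all the other points. So $\chi=\sum_i\chi_i$ interpolates the given vectors.

Cauchy's estimates give $\tau^{j-1}\|D^j\chi_i\|_\infty\le C\Theta_i\log^mn$ for $j\le m$. At most $\log n$ supports overlap at any point, so
$$\|\chi\|_\tau^2\le C(\log n)^{2m+1}\tau^d\sum_i\Theta_i^2 .$$
Given $z_i$, the other points are independent. Therefore
$$\mathbb E[\Theta_i^2\mathbf 1_{\mathcal E}]\le\Big(1+C\tau^d\int_{n^{-2}\le|w|\le2}\frac{du_1\,du_2}{|w|^2}\Big)^{n-1}\le e^{Cn\tau^d\log n}\le C .$$
By Markov's inequality, $\sum_i\Theta_i^2\le n\log n$ with probability tending to one. Then $\|\chi\|_\tau^2\le C\log^{-7}n$. ∎

**The perturbed maps.** Relabel coordinates so that $U$ takes values in $\mathbb R^2\times\{0\}$. For a $C^r$-small field $W$ with values in this plane, use the implicit midpoint rule to define
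$$F_W=M\circ(\mathrm{id}+W/2)\circ(\mathrm{id}-W/2)^{-1}.$$
Since
$$\det(I\pm DW/2)=1\pm\tfrac12\operatorname{div}W+\tfrac14(\partial_1W_1\,\partial_2W_2-\partial_2W_1\,\partial_1W_2),$$
the map $F_W$ preserves volume when $\operatorname{div}W=0$.

We have $F_W=M+MY$ with $Y=W\circ(\mathrm{id}-W/2)^{-1}$. Moreover, $\|Y\|_{C^j}\le C\|W\|_{C^j}$ for $j\le r$, and $\|Y-W\|_{C^1}\le C\|W\|_{C^2}^2$. By Lems. 1 and 2,
$$|\mu_t^{F_W}(h)-\mu_t^M(h)-\mathcal D_t(W)|\le Ct\|W\|_{C^6}^2. \tag{11}$$

Set $a=\min\{\delta,L^{-r}\}/\log^bn$, with $b$ a large constant. Since $|\mu(h)|\le C\|\mu\|_{\mathcal H^*}$, it suffices to show that the minimax risk for estimating $\mu_t^F(h)$ is at least $caL$. Note that $aL^{12}\le a^{1-12/r}$ tends to zero polynomially in $n$.

**The case $\sigma\ge n^{-r/d}$.** Compare $M$ with $F_{aU}$. Both lie in $\mathcal F$, since $\|aU\|_{C^r}\to0$. By (11), their values of $\mu_t(h)$ differ by at least $caL$.

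Their transition kernels have squared Hellinger distance at most $Ca^2/\sigma^2$. Run both chains from Lebesgue measure for $T+1$ steps, where $T\asymp\log n$ and $n\theta^T\to0$. The two path laws have squared Hellinger distance at most $CTa^2/\sigma^2$. By Lem. 1(c), the last pair of each path is within $C\theta^T$ of an equilibrium pair in total variation.

The total variation distance between the two data sets is therefore at most
$$C\sqrt{nT}\,a/\sigma+Cn\theta^T .$$
This tends to zero, because $\delta\sqrt n\le2\sigma$. Le Cam's two-point lemma gives the claim.

**The case $\sigma<n^{-r/d}$.** Let $\zeta$ and $(\zeta_\nu)_{\nu\in\mathbb Z^d}$ be independent standard Gaussians. Define
$$\psi(x)=\tau\sum_\nu\frac{\cos(2\pi\nu\cdot x)+\sin(2\pi\nu\cdot x)}{(1+\tau|\nu|)^m}\,\zeta_\nu,\qquad W=a(\zeta U+\nabla^\perp\psi).$$
The Cameron–Martin norm of $\psi$ is $\|\cdot\|_\tau$. Its derivatives of order $j\le r+2$ have pointwise variance at most $C\tau^{2-2j-d}$. Dudley's entropy bound then gives
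$$\mathbb E\|\nabla^\perp\psi\|_{C^j}\le C\tau^{-j-d/2}\sqrt{\log n}\qquad(j\le r).$$
So, on an event $\Omega'$ of probability tending to one,
$$\|W\|_{C^j}\le a\log n\,(L^j+\tau^{-j-d/2})\qquad(j\le r).$$
In this regime $\delta\approx\tau^{r+d/2}$, and $r>12+d/2$. For large $b$, it follows that on $\Omega'$
$$F_W\in\mathcal F,\qquad t\|W\|_{C^6}^2=o(a),\qquad n\|W\|_{C^6}\le n\sqrt\delta=o(1). \tag{12}$$
As a prior, we use the law of $F_W$ conditioned on $\Omega'$.

Put $z_i=(\mathrm{id}-W/2)^{-1}(x_i)$. Then
$$x_i=z_i-W(z_i)/2,\qquad y_i=M\big(z_i+W(z_i)/2\big)+\sigma\xi_i .$$
Every estimator is thus a function of the triples $(z_i,W(z_i),\xi_i)$. Since $\pi_M=1$, Lem. 1(c) shows that, given $W$, the $z_i$ are independent with density $1+O(\|W\|_{C^6})$. By (12), we change the joint law by only $o(1)$ in total variation if we make the $z_i$ uniform and independent of $W$, and drop the conditioning on $\Omega'$.

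In this simpler model, condition on the $z_i$ and the $\xi_i$. With probability tending to one, Lem. 5 provides $\chi$ with $\nabla^\perp\chi(z_i)=U(z_i)$ for all $i$. Decompose the Gaussian pair $(\zeta,\psi)$ along the Cameron–Martin direction $(1,-\chi)$. This gives
$$W=W'+\zeta'\,\frac{a(U-\nabla^\perp\chi)}{(1+\|\chi\|_\tau^2)^{1/2}},$$
where $\zeta'$ is a standard Gaussian independent of $W'$.

The second summand vanishes at every $z_i$, so the estimator does not depend on $\zeta'$. On the other hand, (4) gives
$$|\mathcal D_t(\nabla^\perp\chi)|\le CL\log^2n\,\|\chi\|_\tau=o(L).$$
The coefficient of $\zeta'$ in $\mathcal D_t(W)$ therefore has modulus at least $caL$. Conditioning also on $W'$, we find that
$$|\hat\mu_t(h)-\mu_t^M(h)-\mathcal D_t(W)|\ge c'aL$$
with probability at least $1/2-o(1)$.

The same holds under the original prior. By (11) and (12), the Bayes risk for estimating $\mu_t^{F_W}(h)$ is at least $caL$. ∎

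### B.6 Proof of Lemma 4

We first recall the volume growth bound
$$\int\|DF^t\|\,dx\le Ce^{\lambda t}. \tag{13}$$
By the Franks–Manning theorem, $F$ is conjugate to $M$. The conjugacy takes unstable leaves to unstable lines, and by structural stability it can be chosen locally continuous in $F$ [20, Ch. 18]. By compactness, it takes each unstable arc of length one to a segment of length between $c$ and $C$.

Since $M$ stretches these segments by $e^\lambda$, the image of such an arc under $F^t$ has length at most $Ce^{\lambda t}$. Also $\|DF^t\|\le C\|DF^t|_{E^u}\|$, where $E^u$ is the unstable bundle. Integrating over arcs, using absolute continuity of the unstable foliation, gives (13).

Normalize $\|h\|_{C^1}=1$. Write $Y=v+\nabla^\perp\psi$ with $v$ constant, so that $\|Y\|_{L^2}^2=|v|^2+\|\nabla\psi\|_{L^2}^2$. Lem. 2 gives $|\mathcal D_t(v)|\le Ct|v|$.

Let $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. Integration by parts gives
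$$\mathcal D_t(\nabla^\perp\psi)=\int\psi\,\Xi\,dx,\qquad\Xi=\sum_{s<t}\{p_0\circ F^{-s},\,h\circ F^{t-s}\}.$$
Since $F$ preserves area, the $s$-th bracket equals $\pm\{p_0,h\circ F^t\}\circ F^{-s}$. By (13) and the chain rule, there is a constant $C_2\ge1$ such that
$$\|\Xi\|_{L^1}\le Cte^{\lambda t},\qquad\|\Xi\|_{L^2}\le e^{C_2t}.$$

Put $R=e^{C_2t}$ and
$$\Gamma=\sum_{\nu\ne0}\eta(\nu/R)|\nu|^{-2}e_\nu .$$
Split this multiplier smoothly into $O(t)$ dyadic pieces. By Poisson summation, each piece has $W^{2,1}$ norm $O(1)$, so $\|\Gamma\|_{W^{2,1}}\le Ct$. Applying the first bound of Lem. 2 to $\nabla^\perp$ of the translates of $\Gamma$ gives $\|\Gamma*\Xi\|_\infty\le Ct^2$. Therefore
$$\sum_{\nu\ne0}\frac{|\hat\Xi(\nu)|^2}{|\nu|^2}\le\|\Xi\|_{L^1}\|\Gamma*\Xi\|_\infty+R^{-2}\|\Xi\|_{L^2}^2\le Ct^3e^{\lambda t}.$$
Since $\int\Xi\,dx=0$, the Cauchy–Schwarz inequality yields
$$\Big|\int\psi\,\Xi\,dx\Big|\le Ct^{3/2}e^{\lambda t/2}\|\nabla\psi\|_{L^2}.\qquad∎$$
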